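# The Pandora's Box Problem with Sequential Inspections of Identical Boxes: Two Prize Values Are Easy, Three Are PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Pandora's box problem with sequential inspections (Aouad, Ji, and Shaposhnik, 2025), a searcher may buy a signal about a box, its *type*, before paying to open it. Aouad et al. solve the case of identical boxes with binary prizes and two types, and show that the general problem is NP-hard. We determine how many prize values a tractable theory of identical boxes can accommodate when the number of types is part of the input. With two prize values, a one-step look-ahead rule is optimal and runs in polynomial time. With three prize values, it is PSPACE-complete to decide whether the signals increase the optimal profit at all. On the same instances, it is PSPACE-hard to find an optimal first action, or to decide whether a committing policy is optimal. The hardness results concern exact optimization with rational data written in binary.

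*Key words:* Pandora's box problem, optimal stopping, computational complexity

## 1. Introduction

Weitzman's (1979) model of search presents a decision maker, Pandora, with boxes that hold independent random prizes. She pays to open boxes one at a time and keeps the best prize she finds. An optimal policy needs only one threshold per box. Aouad, Ji, and Shaposhnik (2025) add a second action. Before *fully opening* a box, Pandora may pay to *partially open* it and learn its type, which is correlated with its prize. They call the model Pandora's Box with Sequential Inspection (PSI).

We study PSI when all boxes are statistically identical. For example, a laboratory holds a batch of indistinguishable samples and can run a quick assay on a sample before ordering the full analysis. The question of which closed box to inspect then disappears, and the main question left is whether to screen it first.

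Aouad et al. answer this question for identical boxes with binary prizes and two types. In that case it is optimal to screen exactly while the number of closed boxes exceeds a fixed cutoff. Their NP-hardness proof, in contrast, writes a different integer into each box and says nothing about identical boxes. This leaves two questions. How far does their solution extend? Is the difficulty of PSI caused only by differences between boxes?

### 1.1. Results and contributions

*An optimal policy for two prize values.* For identical boxes with two prize values and any finite number of types, we give an optimal policy that runs in polynomial time (Theorem 1). It screens another box only if doing so would pay even as the last screening. A fixed cutoff no longer suffices once there are three types (Example 1).

*Hardness for three prize values.* Our main result is that PSI with identical boxes is PSPACE-complete, even when every prize lies in $\{0,2,10\}$ (Theorem 2). The hard question is whether any policy beats Weitzman's rule, which ignores partial opening. This raises the known lower bound from NP to PSPACE and removes all heterogeneity between boxes. It also shows that no polynomial-time analogue of Theorem 1 exists for three values unless P = PSPACE. The reduction uses polynomially many types and exponentially small differences in profit, so it does not rule out good approximations.

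The table places these results next to the known ones.

| Boxes | Prize values | Types | Exact optimization |
|---|---|---|---|
| identical | 2 | 2 | cutoff rule (Aouad et al., Theorem 4) |
| identical | any | a fixed number | polynomial, by the DP of Section 2.1 |
| identical | 2 | any | **look-ahead rule (Theorem 1)** |
| identical | 3 | any | **PSPACE-complete (Theorem 2)** |
| different | 2 | 2 | NP-hard (Aouad et al., Theorem 5) |

### 1.2. Related Work

*The Pandora's box problem and its variants.* The closest work is Aouad et al. (2025), whose NP-hardness theorem is the strongest computational lower bound for PSI that we know of in the literature. Under nonobligatory inspection (Doval, 2018), Pandora may instead select a closed box. That problem is polynomial for prizes in $\{0,1\}$ (Guha et al., 2008) and NP-hard for prizes in $\{0,\frac12,1\}$ (Fu et al., 2023). The hardness there uses different boxes, and the problem belongs to NP (Fu et al., 2023; Beyhaghi and Cai, 2023). By Theorem 2, PSI does not belong to NP, even for identical boxes, unless NP = PSPACE.

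*Selection with costly information.* Chawla et al. (2024), Bowers et al. (2025), and Chawla et al. (2025) give approximation algorithms for models in which each box is a Markov decision process. These models contain PSI, so our lower bound applies to their exact solution, even with copies of a single process.

*Optimal stopping and complexity.* Theorem 1 is proved by showing that screening falls in the *monotone case* of optimal stopping (Chow et al., 1971). PSPACE-hardness of decisions under uncertainty goes back to Papadimitriou (1985). The first step of our reduction uses the midpoint recursion of Savitch (1970) and Stockmeyer and Meyer (1973). It is close in spirit to the hardness of compound options (Braverman and Pasricha, 2014). The main new work is to run such a computation on independent draws from one distribution, when the state does not record their order.

## 2. Problem Formulation

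There are $N$ boxes. Their prize-type pairs are independent copies of a finitely supported pair $(V,T)$ with $V\ge0$. The set of types is $\Gamma$, and $\pi_t=\Pr[T=t]>0$.

P-opening a closed box costs $c^P>0$ and reveals its type. F-opening a closed or partially open box costs $c^F>0$ and reveals its prize. Pandora may stop at any time and collect the largest revealed prize, or $0$ if there is none. She maximizes the expected prize minus costs. In computational statements, the data are rationals written in binary and $N$ is written in unary, as when the boxes are listed one by one.

### 2.1. Dynamic programming (DP) formulation

A state $s=(n,\mathcal P,y)$ records the number of closed boxes, the multiset of types of partially open boxes, and the best prize in hand. The initial state is $s_0=(N,\emptyset,0)$. A P-opening that reveals $t$ leads to $s\oplus t=(n-1,\mathcal P\cup\{t\},y)$. Every opening decreases $2n+|\mathcal P|$.

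For each $y$ there are at most $(N+1)^{|\Gamma|+1}$ states. Backward induction therefore takes polynomial time when $|\Gamma|$ is fixed.

Let $J(s)$ be the optimal expected profit, and let $W(s)$ be the optimal expected profit when further P-opening is forbidden. Put
$$D(s)=J(s)-W(s)\ge 0.$$
Clearly $D(s)=0$ when $n=0$.

### 2.2. Thresholds and the value of one partial opening

Write $x^+=\max\{x,0\}$ and
$$h_t(y)=\mathbb E[(V-y)^+\mid T=t]-c^F,\qquad h(y)=\sum_t\pi_th_t(y).$$
The thresholds $\sigma^{F|t}$, $\sigma^F$, and $\sigma^P$ of Aouad et al. are the unique real solutions of $h_t(y)=0$, $h(y)=0$, and $\sum_t\pi_th_t(y)^+=c^P$, respectively.

The *capped value* of a closed box is $\min\{V,\sigma^F\}$. That of a partially open box of type $t$ is $\min\{V,\sigma^{F|t}\}$, conditional on $T=t$. We use two known facts.

**Fact 1** (Weitzman, 1979; Kleinberg et al., 2016). *$W(s)$ is the expected maximum of $y$ and the capped values of all boxes that are not fully open. It is attained by Weitzman's rule: F-open a box with the largest F-threshold as long as that threshold exceeds the best prize in hand.*

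**Fact 2** (Aouad et al., 2025, Theorems 1 and 2). *Suppose the threshold of a partially open box exceeds $y$ and is the largest threshold in the state, counting $\sigma^F$ and $\sigma^P$ if a closed box remains. Then F-opening that box is optimal.*

For $n\ge1$, define the gain from exactly one more P-opening, and the value of a signal against an outside option $y$:
$$\Delta(s)=-c^P+\sum_t\pi_tW(s\oplus t)-W(s),\qquad I(y)=\sum_t\pi_th_t(y)^+-h(y)^+ .$$
Let $M_s$ be the random maximum in Fact 1 with one closed box left out.

**Lemma 1.**

*(a) The function $I$ is nonnegative, nondecreasing on $(-\infty,\sigma^F]$, and nonincreasing on $[\sigma^F,\infty)$. For $n\geq1$,*
$$\Delta(s)=\mathbb E[I(M_s)]-c^P. \tag{1}$$

*(b) For $n\ge1$, P-opening and then acting optimally earns $W(s)+\Delta(s)+\sum_t\pi_tD(s\oplus t)$. If $D$ vanishes at all states reachable from $s$ by one F-opening, then the best other action earns $W(s)$, and*
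$$D(s)=\Big(\Delta(s)+\sum_t\pi_tD(s\oplus t)\Big)^+. \tag{2}$$

*(c) Suppose a set of states is closed under transitions, and $\Delta\le0$ at all of its states with $n\ge1$. Then $D=0$ on that set.*

The proof appears in Appendix A.1. By (1), $\Delta(s)$ can be computed in polynomial time by multiplying the distribution functions of the capped values.

### 2.3. An illustrative example

**Example 1.** Take three boxes with prizes in $\{0,1\}$ and costs $c^F=\frac14$ and $c^P=\frac1{40}$. There are three equally likely types, with success probabilities $\frac14$, $\frac12$, and $\frac34$. Then $\sigma^F=\frac12$, $\sigma^P=\frac{17}{30}$, and $I(y)=y/12$ on $[0,\frac12]$.

Initially $\Delta=\frac34\cdot\frac1{24}-\frac1{40}>0$. If the first P-opening reveals the middle type, $\Delta$ is unchanged. If it reveals the low type, $\Delta=\frac12\cdot\frac1{24}-\frac1{40}<0$. By Theorem 1 and its proof, Pandora strictly prefers to screen again in the first case and strictly prefers not to in the second. Both states have two closed boxes, so no cutoff on that number is optimal.

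## 3. An Optimal Policy for Two Prize Values

In this section $V\in\{v_0,v_1\}$ with $0\le v_0<v_1$. Call $s$ a *screening state* if $n\ge1$, $\sigma^P>\max\{\sigma^F,y\}$, and no partially open box has a threshold above $\sigma^P$.

**Algorithm 1.** In the current state, apply the first rule that fits.

1. If $n=0$ or $\sigma^P\le\max\{\sigma^F,y\}$, follow Weitzman's rule to the end.
2. If some partially open box has a threshold above $\sigma^P$, F-open one with the largest threshold.
3. If $\Delta(s)>0$, P-open a closed box.
4. Otherwise, follow Weitzman's rule to the end.

**Theorem 1.** *For identical boxes with two prize values and any finite set of types, Algorithm 1 is optimal and runs in polynomial time.*

The proof, in Appendix A, rests on two lemmas for this two-valued setting. The first says that screening need not be postponed. The second says that its one-step gain can only fall.

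**Lemma 2.** *In a screening state with $D(s)>0$, P-opening is optimal.*

**Lemma 3.** *If $s=(n,\mathcal P,y)$ has $n\ge2$, then $\Delta(s\oplus t)\le\Delta(s)$ for every type $t$, and $\Delta(n-1,\mathcal P,\max\{y,v_0\})\le\Delta(s)$.*

For prizes in $\{0,1\}$, suppose that $\sigma^F>0$ and $I(0)\le c^P<I(\sigma^F)$. By (1), Algorithm 1 begins with a P-opening exactly when
$$\Pr[V=0]^{\,N-1}<\frac{I(\sigma^F)-c^P}{I(\sigma^F)-I(0)}.$$
With two types, this gives a closed form for the cutoff that Aouad et al. find by enumeration.

## 4. Hardness for Three Prize Values

### 4.1. Hardness of the problem

**Theorem 2.** *For identical boxes, with the number of types part of the input, deciding whether $J(s_0)>W(s_0)$ is PSPACE-complete under polynomial-time many-one reductions. Hardness holds for instances with the following properties:*

1. *$V\in\{0,2,10\}$, $c^F=3$, and $W(s_0)=1-2^{-N}$.*
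2. *Every optimal policy begins with a P-opening if $J(s_0)>W(s_0)$, and with an F-opening otherwise.*

A *committing policy* fixes in advance which boxes are P-opened before being F-opened, and then acts in decreasing order of thresholds. These policies are the basis of the approximation results of Aouad et al.

**Corollary 1.** *For identical boxes with prizes in $\{0,2,10\}$, with the number of types part of the input, deciding whether some committing policy is optimal is PSPACE-complete.*

### 4.2. The reduction

The reduction passes through two stopping problems.

**Definition 1.** An *affine tree* of height $m$ is a list of rational affine functions $a_j:\{0,1\}^j\to\mathbb Q$, for $0\le j\le m$. Set $H=0$ on strings of length $m+1$, and
$$H(b)=\big(a_j(b)+H(b0)+H(b1)\big)^+\qquad(b\in\{0,1\}^j).$$
The *margin* of the tree is $a_0+H(0)+H(1)$.

**Lemma 4.** *Every language in PSPACE has a polynomial-time map to affine trees with $m\ge2$ and $a_0=-\frac12$, such that the margin is $\frac12$ for members and $-\frac12$ for nonmembers.*

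A tree has a separate reward function at every depth and receives its bits in order. The next problem has neither feature.

**Definition 2.** A *rank problem* consists of an alphabet $\mathcal A$, a unary horizon $L\ge1$, a rational $p>0$ with $\varepsilon:=p|\mathcal A|\le\frac1{10}$, a rational $r_0$, and rationals $f_t$ and $z_t>0$ for $t\in\mathcal A$. For a word $w=t_1\cdots t_k$, let $z_{(1)}\ge\dots\ge z_{(k)}$ be its sorted $z$-values, and put
$$r(w)=r_0+\sum_{j=1}^kf_{t_j}-\sum_{j=1}^k2^{-j}z_{(j)}. \tag{3}$$
Set $U=0$ on words of length $L+1$, and
$$U(w)=\Big(r(w)+p\sum_{t\in\mathcal A}U(wt)\Big)^+\qquad(|w|\le L). \tag{4}$$
The *margin* of the problem is $r_0+p\sum_tU(t)$.

**Lemma 5.** *From a tree produced by Lemma 4, one can compute in polynomial time a rank problem and a rational $\xi>0$. The rank problem has $r_0<0$. Its margin has the sign of the tree's margin and absolute value at least $\xi$.*

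This is the main step, and it uses three ideas. First, the weights $2^{-j}$ serve as a clock: a letter that arrives too early makes stopping optimal, while a repeated one makes continuing to the horizon optimal. Second, each bit is written into a block of letters whose ranks shift as later blocks arrive, which lets us prescribe its coefficient at every depth by polynomial interpolation. Third, faulty continuations contribute an affine function of the bits already written, which we cancel by a fixed-point iteration.

**Lemma 6.** *Given a rank problem and a rational $\xi>0$, one can compute in polynomial time a rational $\eta>0$ and an instance with $N=L+1$ identical boxes such that:*

1. *Property 1 of Theorem 2 holds, $\sigma^P>\sigma^F$, and $\Delta(s_0)=\eta r_0$.*
2. *With optimal continuation, an initial F-opening earns $W(s_0)$. An initial P-opening earns $W(s_0)+\eta x$, where $x$ is within $\xi/2$ of the margin.*

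In this instance, the letters are types and the word is stored in the partially open boxes. The third prize value lets us choose a type's probability of a positive prize separately from its threshold. These two parameters carry $f_t$ and $z_t$. Appendix B proves Lemmas 4–6, Theorem 2, and Corollary 1.

## 5. Conclusions and Future Directions

Heterogeneity is not needed to make sequential inspection hard. For identical boxes with an unrestricted number of types, a look-ahead rule is optimal with two prize values, and the problem is PSPACE-complete with three. The difficulty comes from the boxes that have been screened and set aside, which act as a memory.

Our reduction needs numbers with polynomially many bits. We leave open whether identical boxes remain hard when all numbers are written in unary, and whether they admit a fully polynomial approximation scheme.

## Appendix A. Proofs for Sections 2 and 3

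### A.1. Proof of Lemma 1

(a) For $y\le\sigma^F$ we have $h(y)\ge0$, so $I(y)=\sum_t\pi_t(-h_t(y))^+$. For $y\ge\sigma^F$ we have $I(y)=\sum_t\pi_th_t(y)^+$. Each $h_t$ is nonincreasing, which gives the claims about $I$.

The capped value $Z$ of a box of type $t$ satisfies $\mathbb E\max\{x,Z\}=x+h_t(x)^+$. This is immediate for $x\ge\sigma^{F|t}$. For smaller $x$, it follows from $(Z-x)^+=(V-x)^+-(V-\sigma^{F|t})^+$. The same identity holds for a closed box with $h$ in place of $h_t$. By Fact 1 and independence,
$$W(s\oplus t)=\mathbb E[M_s+h_t(M_s)^+],\qquad W(s)=\mathbb E[M_s+h(M_s)^+].$$
Subtracting gives (1).

(b) The first claim follows from $J=W+D$ and the definition of $\Delta$. Under the additional hypothesis, stopping and every F-opening have the same values as when P-opening is forbidden. The largest of those values is $W(s)$.

(c) Apply (2) by induction on $2n+|\mathcal P|$. ∎

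We record one consequence:
$$D(s)=0\quad\text{whenever } n=0\text{ or }\sigma^P\le\max\{\sigma^F,y\}. \tag{5}$$
Indeed, if $\sigma^P\le\sigma^F$, then $I\le I(\sigma^F)\le c^P$ everywhere. If $y\ge\sigma^P>\sigma^F$, then $I(M_s)\le I(\sigma^P)=c^P$. Both conditions are preserved by transitions, so part (c) applies.

In the rest of this appendix, $V\in\{v_0,v_1\}$. Write $q_t=\Pr[V=v_1\mid T=t]$, $\bar q=\sum_t\pi_tq_t$, and $\Gamma^+=\{t:\sigma^{F|t}>\sigma^P\}$. All thresholds are below $v_1$, and it is optimal to stop once $v_1$ is found.

### A.2. Proof of Lemma 2

We use induction on $2n+|\mathcal P|$. Since $D(s)>0$, stopping is not optimal. Suppose it is optimal to F-open a box $j$ that holds $v_1$ with probability $q$. Let $s^-$ be the state after it reveals $v_0$. Then
$$J(s)=qv_1-c^F+(1-q)J(s^-),\qquad W(s)\ge qv_1-c^F+(1-q)W(s^-).$$
Hence $D(s^-)>0$. By (5), $s^-$ has a closed box and $v_0<\sigma^P$. Thus $s^-$ is a screening state, and P-opening is optimal there by induction.

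By Fact 2, an optimal policy from $s^-$ starts with the following *round*: P-open a closed box, F-open it if its type is in $\Gamma^+$, and stop if $v_1$ is found. The round stops with probability $\omega=\sum_{t\in\Gamma^+}\pi_tq_t$.

Since $v_0<\sigma^P<v_1$, we have $h_t(\sigma^P)=q_t(v_1-\sigma^P)-c^F$. By the definition of $\sigma^P$, the expected prize collected in the round, minus its costs, is therefore
$$-c^P+\sum_{t\in\Gamma^+}\pi_t(q_tv_1-c^F)=\omega\sigma^P.$$
Let $K$ be the probability-weighted sum of the continuation values over the outcomes in which the round does not stop. Then
$$J(s)=qv_1-c^F+(1-q)(\omega\sigma^P+K).$$

Now perform the round first, on a closed box other than $j$, and F-open $j$ if the round does not stop. When neither finds $v_1$, the same states are reached with the same probabilities. This policy earns
$$\omega\sigma^P+(1-\omega)(qv_1-c^F)+(1-q)K=J(s)+\omega\big(c^F-q(v_1-\sigma^P)\big).$$
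The last term is nonnegative, because the F-threshold of $j$ is at most $\sigma^P$. So P-opening is also optimal at $s$. ∎

### A.3. Proof of Lemma 3

Let $\sigma(q)$ and $Z_q$ be the F-threshold and capped value of a box that holds $v_1$ with probability $q$. The function $\sigma$ is nondecreasing, and $\sigma(\bar q)=\sigma^F$.

Condition on the maximum $x$ of $y$, the capped values in $\mathcal P$, and the capped values of $n-2$ closed boxes. Put $\psi(q)=\mathbb E\,I(\max\{x,Z_q\})$. By (1), it suffices to show
$$\psi(q)\le\psi(\bar q)\ \text{ for all }q\in[0,1],\qquad I(\max\{x,v_0\})\le\psi(\bar q). \tag{6}$$

*Case 1: $\max\{x,v_0\}\ge\sigma^F$.* Then $\max\{x,Z_{\bar q}\}=\max\{x,\sigma^F\}$ with probability one. This point maximizes $I$ on $[x,\infty)$, so (6) holds.

*Case 2: $\max\{x,v_0\}<\sigma^F$.* The constant $v_0$, and every $Z_q$ with $q\le\bar q$, is stochastically dominated by $Z_{\bar q}\le\sigma^F$. Since $I$ is nondecreasing below $\sigma^F$, only $q\ge\bar q$ remains.

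For such $q$ we have $\sigma(q)\ge\sigma^F>v_0$. Hence $q(v_1-\sigma(q))=c^F$ and $h_t(\sigma(q))=c^F(q_t-q)/q$. It follows that
$$\psi(q)=(1-q)\,I(\max\{x,v_0\})+c^F\sum_t\pi_t(q_t-q)^+ .$$
Both terms are nonincreasing in $q$, which proves (6). ∎

### A.4. Proof of Theorem 1

Rule 1 is optimal by (5), and Rule 2 by Fact 2. Rules 3 and 4 apply only in screening states. If $\Delta(s)>0$, then $D(s)>0$ by Lemma 1(b), and Lemma 2 justifies Rule 3.

For Rule 4, we show by induction on $n$ that $D(s)=0$ in every screening state with $\Delta(s)\le0$. We first claim that $D(s\oplus t)=0$ for every $t$. This is clear for $n=1$, so let $n\ge2$.

- If $t\notin\Gamma^+$, then $s\oplus t$ is a screening state with $\Delta\le0$ by Lemma 3. The induction hypothesis applies.
- If $t\in\Gamma^+$, F-opening the new box is optimal by Fact 2. It either finds $v_1$ or leads to $(n-1,\mathcal P,\max\{y,v_0\})$. In that state $D=0$, either by (5) or by Lemma 3 and induction. Hence $J(s\oplus t)=W(s\oplus t)$.

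By Lemma 1(b), P-opening at $s$ earns exactly $W(s)+\Delta(s)\le W(s)$. Lemma 2 now forces $D(s)=0$.

Finally, the policy makes at most $2N$ openings. The thresholds solve piecewise linear equations, and $\Delta$ is computed by (1). The running time is therefore polynomial. ∎

## Appendix B. Proofs for Section 4

### B.1. Proof of Lemma 4

*A formula with unique witnesses.* Fix a deterministic polynomial-space machine and an input. Encode configurations by $d$ bits, with a step function $\mathrm{next}:\{0,1\}^d\to\{0,1\}^d$ computed by a polynomial-size circuit. We may assume that there is a single accepting configuration $x_{\rm acc}$ and that $\mathrm{next}$ fixes it. The input is accepted exactly when $\mathrm{next}^{2^d}(x_{\rm start})=x_{\rm acc}$.

Define a predicate $\Phi(c_1,e_1,\dots,c_d,e_d)$, with $c_i\in\{0,1\}^d$ and $e_i\in\{0,1\}$, as follows. Start from $(x,x')=(x_{\rm start},x_{\rm acc})$. At step $i$, replace $(x,x')$ by $(x,c_i)$ if $e_i=0$, and by $(c_i,x')$ if $e_i=1$. The predicate holds if $\mathrm{next}(x)=x'$ at the end.

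By backward induction, once the first $i$ pairs are fixed, the formula
$$\exists c_{i+1}\forall e_{i+1}\cdots\exists c_d\forall e_d\ \Phi$$
holds exactly when $\mathrm{next}^{2^{d-i}}(x)=x'$. Moreover, the only possible witness is $c_{i+1}=\mathrm{next}^{2^{d-i-1}}(x)$.

Let $g$ assign a bit to each gate of a circuit for $\Phi$, as in the standard Tseitin encoding. Then $\Phi$ is equivalent to $\forall g\,\Psi$, where $\Psi$ says that $g$ violates some gate or labels the output $1$. The formula $\Psi$ has a polynomial-size disjunctive normal form.

List all quantified bits as $b_1,\dots,b_k$. For any prefix followed by an existential bit, at most one value of that bit makes the remaining formula true.

*The tree.* Let $\Psi$ have $K$ terms. Let $\lambda_i(b_1,\dots,b_k)$ be $1$ minus the number of false literals in term $i$, and let $\lambda_0=0$. These functions are affine. Put $m=k+K-1$ and
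$$a_{k+i-1}=2^{1-i}(\lambda_i-\lambda_{i-1})\qquad(1\le i\le K).$$
Downward induction on $i$ shows that, at depth $k+i-1$,
$$H=2^{1-i}\big(\max\{\lambda_{i-1},\dots,\lambda_K\}-\lambda_{i-1}\big).$$
At depth $k$ this is $\max\{0,\lambda_1,\dots,\lambda_K\}$, the truth value of $\Psi$.

For $j<k$, put $a_j=-1$ if $b_{j+1}$ is universal and $a_j=0$ if it is existential. The first choice computes the conjunction of the two children. The second computes their disjunction, because at most one child is true. Since $b_1$ is existential, $H(0)+H(1)$ is $1$ for accepted inputs and $0$ otherwise. Resetting $a_0$ to $-\frac12$ completes the proof. ∎

### B.2. Proof of Lemma 5

**Step 1: Words.** Let $L=m^2$ and $\mathcal A=\{1,\dots,L\}\times\{0,1\}$. A letter $(k,e)$ has *index* $k$ and *bit* $e$. We write $k=(i-1)m+l$ with $1\le i,l\le m$, so that $k$ is the $l$-th index of block $i$.

A word is *ordered* if its $j$-th letter has index $j$ for every $j$. An ordered word with bits $e_1,e_2,\dots$ has a *mismatch* at $j$ if $m\nmid j$ and $e_j\ne e_{j+1}$.

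For $b\in\{0,1\}^j$, the *node word* $x_b$ is the ordered word of length $jm$ in which all bits of block $i$ equal $b_i$. The empty word is a node word.

A word is *green* if one of the following holds:

- (G1) It is ordered, has no mismatch, and is not a node word.
- (G2) It is ordered, and its first mismatch has $(e_j,e_{j+1})=(1,0)$.
- (G3) It is not ordered, and at the first place $j$ where the index differs from $j$, the index is smaller than $j$.

A word is *red* if one of the following holds:

- (R1) It is ordered, and its first mismatch has $(e_j,e_{j+1})=(0,1)$.
- (R2) It is an ordered word of length $j-1$ followed by one letter of index greater than $j$.

Appending a letter to a node word or a green word gives a node word, a green word, or a red word.

**Step 2: Parameters.** Let $\mathcal F$ be the space of functions $\phi$ on bit strings of length at most $m$ that are affine at each length:
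$$\phi(b)=\alpha_j+\sum_{i\le j}\beta_{j,i}b_i\qquad(b\in\{0,1\}^j).$$
Put $\beta_{j,i}=0$ for $i>j$, and let $\|\phi\|=\max_b|\phi(b)|$. Then $|\alpha_j|\le\|\phi\|$ and $|\beta_{j,i}|\le2\|\phi\|$.

For each $i$, let $u_{i,1},\dots,u_{i,m}$ solve
$$-2^{-i}\sum_{l=1}^m(2^{-j})^{l-1}u_{i,l}=\beta_{j,i}\qquad(1\le j\le m). \tag{7}$$
This is a nonsingular Vandermonde system, and its solution is linear in $\phi$. By inverting the matrix, we compute an integer $C\ge2$ of polynomial bit length such that $|u_{i,l}|\le C\|\phi\|$ for all $\phi$. Let
$$\mathcal B=\{\phi\in\mathcal F:\|\phi\|\le1/(3C)\}.$$

Define the constants
$$A=(L+2)^2,\qquad\mu_k=3A\cdot4^{L-k},\qquad Q=2^L(2L\mu_0+A),\qquad R=(L+2)Q.$$
For $0\le k\le L$, let $\rho(k,e)=0$ if $m\mid k$, and $\rho(k,e)=(1+e)\mu_k$ otherwise. Also let
$$\zeta_{i,l}=L+1-\big((l-1)m+i\big),\qquad Y_j=\sum_{i\le j}\sum_{l=1}^m2^{-((l-1)j+i)}\zeta_{i,l}.$$
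The $\zeta_{i,l}$ are distinct integers in $[1,L]$. We have $Y_0=0$ and $0\le Y_j\le L$.

For $\phi\in\mathcal B$, set $r_0=\alpha_0$ and, for $k=(i-1)m+l$,
$$
\begin{aligned}
z_{(k,e)}&=Q+\zeta_{i,l}+e\,u_{i,l},\\
f_{(k,e)}&=Q2^{-k}+\rho(k,e)-\rho(k-1,e)+\mathbf 1[l=m]\,(Y_i-Y_{i-1}+\alpha_i-\alpha_{i-1}).
\end{aligned}
$$
Write $r_\phi$ for the resulting reward (3). Since $|u_{i,l}|\le\frac13$, all $z$-values are positive, and letters with different indices are ranked by $\zeta$ whatever their bits.

**Claim 1.** *Let $\phi,\phi'\in\mathcal B$, and consider words of length at most $L$.*

*(a) $r_\phi(x_b)=\phi(b)$ for every node word.*

*(b) $r_\phi\ge1$ on green words and $r_\phi\le-1$ on red words.*

*(c) $|r_\phi(w)|\le R$ and $|r_\phi(w)-r_{\phi'}(w)|\le(L+2)C\|\phi-\phi'\|$ for every word $w$.*

*Proof.* Let the letters of $w$ be $(k_j,e_j)$. Split $r_\phi(w)$ into the terms
$$\mathrm{clock}=Q\Big(\sum_j2^{-k_j}-1+2^{-|w|}\Big),\qquad \mathrm{check}=\sum_j\big(\rho(k_j,e_j)-\rho(k_j-1,e_j)\big),$$
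and a remainder. Then
$$|\mathrm{clock}|\le LQ,\qquad|\mathrm{check}|\le2L\mu_0,\qquad|\mathrm{remainder}|\le1+L(L+1)+(L+1)\le A-1.$$
This gives the first bound in (c). For the second, each of $r_0$, $f_t$, and $z_t$ changes by at most $C\|\phi-\phi'\|$, and hence so does each $z_{(j)}$.

For a word of kind (G3), the first $j$ letters already give $\sum2^{-k_{j'}}\ge(1-2^{1-j})+2^{1-j}=1$. Thus $\mathrm{clock}\ge Q2^{-L}$. For a word of kind (R2), $\mathrm{clock}=Q(2^{-k_j}-2^{-j})\le-Q2^{-L}$. Since $Q2^{-L}=2L\mu_0+A$, part (b) follows in both cases.

For an ordered word of length $k\geq1$, the clock vanishes and
$$\mathrm{check}=\rho(k,e_k)+\sum_{j<k,\ m\nmid j}\mu_j(e_j-e_{j+1}).$$
In case (G1), this is at least $\mu_k\ge A$. If the first mismatch is at $j$, the other terms have total absolute value at most $2\sum_{j'>j}\mu_{j'}\le\frac23\mu_j$. The check then has the sign of $e_j-e_{j+1}$ and absolute value at least $\mu_j/3\ge A$. This proves (b).

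For a node word with $j$ blocks, both the clock and the check vanish. The $l$-th letter of block $i$ has rank $(l-1)j+i$. By (7),
$$r_\phi(x_b)=\alpha_j+Y_j-\sum_{i\le j}\sum_{l=1}^m2^{-((l-1)j+i)}(\zeta_{i,l}+b_iu_{i,l})=\phi(b).$$
This proves (a). ∎

**Step 3: The recursion on node words.** Let $p$ be the largest power of $\frac12$ with $\varepsilon=2Lp\le1/(12CR)$. By (4), $0\le U\le R/(1-\varepsilon)\le2R$. Since $2\varepsilon R<1$, Claim 1 shows that $U=0$ on red words. On green words, the positive part in (4) can be dropped.

For $b\in\{0,1\}^j$, let $\mathcal G_j$ be the set of nonempty words $v$ of length at most $L-jm$ such that $x_bv'$ is green for every nonempty prefix $v'$ of $v$. This set does not depend on $b$, because $x_b$ has no mismatch and ends at a block boundary. Put
$$\Lambda_\phi(b)=\sum_{v\in\mathcal G_j}p^{|v|}\,r_\phi(x_bv).$$

Expand (4) from $x_b$ through green words. The expansion ends at red words, at the horizon, or, after exactly $m$ letters, at $x_{b0}$ or $x_{b1}$. Therefore
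$$r_\phi(x_b)+p\sum_tU(x_bt)=\phi(b)+\Lambda_\phi(b)+p^m\big(U(x_{b0})+U(x_{b1})\big). \tag{8}$$
For $j=m$, the right side is just $\phi(b)$.

**Claim 2.** *For $\phi,\phi'\in\mathcal B$, we have $\Lambda_\phi\in\mathcal F$, $\,0\le\Lambda_\phi\le1/(6C)$, and $\|\Lambda_\phi-\Lambda_{\phi'}\|\le\frac12\|\phi-\phi'\|$. For rational $\phi$, the coefficients of $\Lambda_\phi$ are computable in polynomial time.*

*Proof.* Fix $v$. The letters of $x_bv$ with a given index occupy a set of consecutive ranks that does not depend on $b$. Their contribution to (3) depends on $b$ through at most one bit, the one for the block containing that index. So $r_\phi(x_bv)$ is a sum of functions of single bits, and is affine in $b$. Hence $\Lambda_\phi\in\mathcal F$.

The total weight $\sum_vp^{|v|}$ is at most $\varepsilon/(1-\varepsilon)\le2\varepsilon$. Claim 1 gives $0\le\Lambda_\phi\le2\varepsilon R\le1/(6C)$, and a Lipschitz constant of at most $2\varepsilon(L+2)C\le\frac12$.

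To compute the coefficients, it suffices to evaluate $\Lambda_\phi$ at the zero vector and the unit vectors of each length. The set $\mathcal G_j$ is recognized by a deterministic automaton with $O(L)$ states, which records the length, the last bit, and which of (G1)–(G3) holds. The sum of the $f$-values is additive over letters. The rank term of a word $w$ is
$$\sum_j2^{-j}z_{(j)}=\int_0^\infty\Big(1-\prod_{t\text{ in }w}2^{-\mathbf 1[z_t>x]}\Big)\,dx,$$
where the product counts letters with multiplicity. The integrand changes only at the at most $2L$ values $z_t$. So all required sums over $\mathcal G_j$ are sums of additive or multiplicative path weights in the automaton. Dynamic programming computes them in polynomial time. ∎

**Step 4: Calibration.** Regard the tree's rewards as an element $a\in\mathcal F$. Choose a power $\gamma$ of $\frac12$, of polynomial bit length, with $\gamma\|a\|\le1/(6C)$. Put
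$$\tau(b)=\gamma p^{m(m-j)}a_j(b)\quad(b\in\{0,1\}^j),\qquad\xi=\gamma p^L/4.$$

By Claim 2, the map $\phi\mapsto\tau-\Lambda_\phi$ sends $\mathcal B$ into itself and contracts distances by a factor of $\frac12$. Start at $0$ and iterate it $\lceil\log_2(2/\xi)\rceil$ times. The resulting $\phi\in\mathcal B$ satisfies
$$\|\phi+\Lambda_\phi-\tau\|\le\xi/2. \tag{9}$$
The number of iterations is polynomial. Each iteration multiplies a common denominator by a fixed integer of polynomial bit length, which comes from (7), from $\tau$, and from $(2/p)^L$. So the computation takes polynomial time. We output the rank problem defined by this $\phi$.

The scaled values $\widehat H(b)=\gamma p^{m(m-j)}H(b)$ satisfy
$$\widehat H(b)=\Big(\tau(b)+p^m\big(\widehat H(b0)+\widehat H(b1)\big)\Big)^+.$$
Compare the expression inside the positive part with (8). By (9) and $2p^m\le\frac12$, backward induction shows that they differ by at most $\xi$ at every $b$. At the root, the expression equals $\gamma p^L$ times the tree's margin, which is $\pm2\xi$. So the margin of the rank problem has the same sign and absolute value at least $\xi$.

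Finally, $\tau$ equals $-2\xi$ at the empty string and $\Lambda_\phi\ge0$. Thus (9) gives $r_0\le-2\xi+\xi/2<0$. ∎

### B.3. Proof of Lemma 6

**Step 1: The box.** Let $N=L+1$ and $c^F=3$. The types are $\Gamma=\mathcal A\cup\{G,B\}$, with
$$\pi_t=p\ \ (t\in\mathcal A),\qquad\pi_G=\tfrac12,\qquad\pi_B=\tfrac12-\varepsilon.$$

Each type $t$ is described by $q_t\in[\frac25,\frac35]$ and $\ell_t\in[-1,2]$. Its prize is $0$ with probability $1-q_t$. Otherwise the prize lies in $\{2,10\}$ and has conditional mean $\ell_t+3/q_t$. This mean lies in $[4,9.5]$, so the distribution exists. Then
$$h_t(y)=q_t(\ell_t-y)\ \text{ for }0\le y\le2,\qquad h_t(y)\le0\ \text{ for }y\ge2. \tag{10}$$

Let $S\ge1$ be the maximum of $1$, $|r_0|$, all $|f_t|$, and all $z_t$. Put
$$\nu_0=\frac14-\frac\varepsilon2,\qquad\kappa=\frac{2^L}{\nu_0},\qquad\delta=\min\Big\{\frac1{100},\frac{\xi}{20SL}\Big\},\qquad\eta=\frac{\delta}{\kappa SL}.$$
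For $t\in\mathcal A$, define
$$q_t=\frac{1+\eta\kappa f_t}2,\qquad \ell_t=1+\eta\int_0^{z_t}\frac{dx}{\frac14+p\sum_{t'\in\mathcal A:\,z_{t'}>x}q_{t'}}. \tag{11}$$
The integrand is a step function, so these numbers are rational. Next put
$$\nu=\frac14-p\sum_{t\in\mathcal A}q_t,\qquad I_1=\frac14+p\sum_{t\in\mathcal A}q_t(\ell_t-1),\qquad\theta=\nu2^{-L}+\eta r_0,$$
and
$$q_G=\frac12,\quad\ell_G=2,\qquad q_B=\frac{\nu}{\pi_B},\quad\ell_B=1-\frac{I_1}{\nu},\qquad c^P=I_1-\theta.$$
All these quantities are computable in polynomial time.

We check their ranges. We have $\frac15\le\nu_0<\frac14$, $|\eta\kappa f_t|\le\delta/L$, and $|\nu/\nu_0-1|\le\delta$. Since $\pi_B=2\nu_0$, every $q_t$ is within $\delta/2$ of $\frac12$. For $t\in\mathcal A$ we have $1<\ell_t\le1+4\eta S\le1+\delta$. Hence $\nu<\frac14<I_1\le\frac14+\delta$, and $-1<\ell_B<0$. Finally, $|\eta r_0|\le\delta\nu_02^{-L}$, so
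$$0<\theta<\tfrac32\,\nu2^{-L}<I_1. \tag{12}$$
In particular, $c^P>0$.

**Step 2: Thresholds and the function $I$.** By construction, $\sum_t\pi_tq_t=\frac12$ and $h(1)=0$. Thus $\sigma^F=1$, and the capped value of a closed box is $0$ or $1$ with equal probabilities. Fact 1 gives $W(s_0)=1-2^{-N}$.

For $t\ne B$, the capped value is $\ell_t$ with probability $q_t$ and $0$ otherwise. Type $B$ has $h_B(0)<0$, so its capped value is negative and never affects a maximum with $y\ge0$.

We have $I(1)=I_1>c^P$, so $\sigma^P>\sigma^F$. Put $X(y)=I_1-I(y)$. By Lemma 1(a), $X\ge0$ and
$$\Delta(s)=\theta-\mathbb E[X(M_s)]. \tag{13}$$

By (10), $I(y)=\nu(y-\ell_B)$ on $[0,1]$ and $I(y)=0$ for $y\ge2$. On $[1,2]$, the slope of $X$ is $\frac14+p\sum_{t\in\mathcal A:\,\ell_t>y}q_t$. The $\ell_t$ are ordered as the $z_t$ are, so this slope cancels the integrand in (11). Consequently
$$X(0)=\nu,\qquad X(1)=0,\qquad X(\ell_t)=\eta z_t\ \ (t\in\mathcal A),\qquad X(y)=I_1>\nu\ \ (y\ge2). \tag{14}$$

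**Step 3: States in which screening has no value.** For a word $w$ over $\mathcal A$ with $|w|\le N$, let $s_w$ be the state reached from $s_0$ by P-openings that reveal $w$.

Call a state *spent* if $y\ge2$, or if $y=0$ and at most $N-1$ boxes are closed or partially open with a type in $\mathcal A$. Spent states are closed under transitions. From $s_w$, every F-opening leads to a spent state. So does every P-opening that reveals $G$ or $B$.

Consider a spent state with a closed box. If $y\ge2$, then $X(M_s)>\nu$. If $y=0$, at most $N-2=L-1$ of the boxes defining $M_s$ are closed or have a type in $\mathcal A$. All their capped values vanish with probability at least $(1-\delta)2^{-(L-1)}$. On that event $M_s\in\{0,2\}$, so $X(M_s)\ge\nu$.

In both cases $\mathbb E[X(M_s)]\ge\frac32\nu2^{-L}$. By (12) and (13), $\Delta(s)<0$. Lemma 1(c) now gives $D=0$ on all spent states.

By Lemma 1(b),
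$$D(s_w)=\Big(\Delta(s_w)+p\sum_{t\in\mathcal A}D(s_{wt})\Big)^+\qquad(|w|\le L), \tag{15}$$
and $D(s_w)=0$ for $|w|=L+1$. At $s_0$, the expression inside the positive part is the amount by which P-opening exceeds $W(s_0)$. Stopping at $s_0$ earns $0<W(s_0)$, so F-opening there earns exactly $W(s_0)$.

**Step 4: Comparison with the rank problem.** Let $w=t_1\cdots t_k$ with $k\le L$. Sort its letters by decreasing $z$-value, and write $q_{(j)}$ for the corresponding probabilities. The maximum $M_{s_w}$ involves these $k$ boxes and $L-k$ closed boxes. By (13) and (14),
$$\Delta(s_w)=\eta r_0+\nu2^{-L}\Big(1-\prod_{j=1}^k(1-\eta\kappa f_{t_j})\Big)-\eta\sum_{j=1}^kz_{(j)}\,q_{(j)}\prod_{i<j}(1-q_{(i)}). \tag{16}$$
In particular, $\Delta(s_0)=\eta r_0$.

A product of at most $L$ factors in $[1-\delta/L,1+\delta/L]$ is within $2\delta$ of $1$, and within $\delta^2$ of its first-order expansion. After division by $\eta$, the second term of (16) is therefore within
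$$\frac{\nu2^{-L}\delta^2}{\eta}=\frac{\nu}{\nu_0}\,\delta SL\le2\delta SL$$
of $(\nu/\nu_0)\sum_jf_{t_j}$. That quantity is within $\delta SL$ of $\sum_jf_{t_j}$. The last sum in (16) is within $2\delta S$ of $\sum_j2^{-j}z_{(j)}$. Hence
$$|\Delta(s_w)/\eta-r(w)|\le5\delta SL\le\xi/4.$$

Divide (15) by $\eta$ and compare it with (4). By backward induction, the expressions inside the positive parts differ by at most $(\xi/4)/(1-\varepsilon)\le\xi/2$. At the empty word, this is the claimed bound. ∎

### B.4. Proof of Theorem 2

*Hardness.* Compose Lemmas 4, 5, and 6. For a member of the language, the margin is at least $\xi$, so an initial P-opening earns at least $W(s_0)+\eta\xi/2$. For a nonmember, it earns at most $W(s_0)-\eta\xi/2$. In both cases an initial F-opening earns $W(s_0)>0$, and stopping earns $0$. So $J(s_0)>W(s_0)$ exactly for members, and both listed properties hold.

*Membership.* Evaluate Bellman's recursion depth first. Its depth is at most $2N$. Let $d$ be a common denominator of all prizes, costs, and transition probabilities, chosen with polynomial bit length. By induction, $d^{\,1+2n+|\mathcal P|}J(s)$ is an integer. Also, $J(s)$ lies between $0$ and the largest prize. So every value has polynomial bit length, and the evaluation uses polynomial space. The value $W(s_0)$ is computed from Fact 1. ∎

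### B.5. Proof of Corollary 1

Let $J_k$ be the profit of the committing policy that assigns $k$ boxes to P-opening. By Lemma 2 of Aouad et al. (2025), with outside option $0$, $J_k$ is the expected maximum of $0$ and $N$ independent variables. Of these, $k$ are distributed as $\min\{V,\sigma^{F|T},\sigma^P\}$ and $N-k$ as $\min\{V,\sigma^F\}$. Writing $F_1$ and $F_0$ for the two distribution functions,
$$J_k=\int_0^\infty\big(1-F_1(x)^kF_0(x)^{N-k}\big)\,dx.$$
Each $J_k$ is computable in polynomial time, so the problem is in PSPACE by Appendix B.4.

The integrand is concave in $k$, and hence so is $J_k$. Clearly $J_0=W(s_0)$. On the instances of Theorem 2 we have $\sigma^P>\sigma^F>0$, so the policy with $k=1$ begins with its only P-opening. Therefore
$$J_1\le W(s_0)+\Delta(s_0)=J_0+\eta r_0<J_0.$$
Concavity gives $\max_kJ_k=W(s_0)$. Thus some committing policy is optimal exactly when $J(s_0)=W(s_0)$. Since PSPACE is closed under complement, the corollary follows from Theorem 2. ∎
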